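# Local Average Treatment Effects with Many Endogenous Measurements: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary endogenous treatment is unobserved, and the data contain a valid monotone binary instrument and $m$ binary measurements of the treatment. Misclassification probabilities may differ across people and measurements and may depend on the potential outcomes. The measurements are independent given these latent probabilities, and for each measurement an unknown threshold separates the response probabilities of treated and untreated compliers. Let $s\in[1,m/2]$ be a lower bound on each complier's total margin from the thresholds. If every answer is either truthful or a coin flip, this margin counts the truthful answers. I show that the worst-case relative width of the sharp identified set for the local average treatment effect is $\exp\{-\Theta(s/\log(em/s))\}$, up to constant factors. The set therefore collapses uniformly to a point if and only if $s/\log m\to\infty$, whereas the total variation bound needs $s/\sqrt m\to\infty$. If the thresholds are known to be one half and $\log m\ll s\ll m$, the constant in the exponent is $\pi$. With a bounded outcome, a balanced instrument, a complier share bounded away from zero and $n\ge m^2$ observations, valid confidence sets can shrink uniformly to a point if and only if $s\gg\log m+\sqrt{m/\log n}$.

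*Keywords:* Local average treatment effect; Endogenous measurement error; Repeated measurements; Partial identification; Minimax inference

## 1 Introduction

People who misreport a treatment often differ from those who do not, in ways that matter for the outcome (Bound, Brown and Mathiowetz, 2001). Ura (2018) showed that an instrument still bounds the local average treatment effect under such endogenous error. In absolute value, the effect lies between the intent-to-treat effect and that effect divided by a total variation distance. He also observed that each further measurement weakly improves the upper bound, even though none is a valid instrument. This paper asks when further measurements remove the ambiguity altogether.

Some restriction is needed, because under Ura's assumptions the lower bound never moves. The usual restriction gives everyone with the same treatment status and covariates the same error rates, which rules out error driven by unobserved heterogeneity. I instead give each person her own unobserved vector of error rates, which may depend on her potential outcomes. Her $m$ measurements are independent given this vector. For each measurement, no untreated complier is more likely to be recorded as treated than any treated complier. The threshold between the two groups is unknown. A complier's *signal* is twice her total distance from the thresholds, and $s\in[1,m/2]$ is a lower bound on it.

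It is natural to expect that the effect can be recovered only when individuals can be classified, which takes $s\gg\sqrt m$. That is exactly what the total variation bound requires (Lemma 5). The main result, Theorem 4, shows that the sharp identified set requires exponentially less. In the worst case, it collapses to a point if and only if
$$s/\log m\to\infty .$$
Between the two rates, the effect is identified in the limit even in populations where the measurements are almost useless for classifying any one person. The upper endpoint converges without the researcher knowing $s$. The result extends to thresholds that vary with covariates and the outcome (Theorem 7). For thresholds known to equal one half, I obtain the exact worst-case width for each $m$, and its exponent when $\log m\ll s\ll m$ (Theorem 6).

Sampling error limits how much of this gain can be realized. For a bounded outcome, a balanced instrument and $n\ge m^2$ observations, Theorem 8 gives a confidence set with finite-sample coverage, and a lower bound that matches its length up to constants in the exponent. The required signal becomes $\log m+\sqrt{m/\log n}$.

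Section 2 sets out the model, Section 3 studies identification, and Section 4 studies inference. Section 5 works out the case of three measurements, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Examples for endogenous repeated measurements

In the first example, a survey asks about program participation $m$ times and randomizes which position on the form means "yes." A respondent reads some of the questions and answers them truthfully. On the others she ticks a position without reading it. If neither choice depends on the randomization, her unread answers are independent fair coins. Which questions she reads may depend on her earnings in any way. The thresholds are one half, and her signal is the number of questions she reads.

In the second example, $m$ human or machine annotators code the treatment from case files. Some files are harder than others, different annotators find different files hard, and difficulty is related to the outcome. Each annotator may also lean toward one label, so the thresholds are unknown.

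### 1.2 Literature review

Tommasi and Zhang (2024) extend Ura's bounds to discrete instruments. Ban, Kédagni and Acerenza (2026) tighten them under a more restrictive reporting model. Calvi, Lewbel and Tommasi (2022) and Yanagi (2019) obtain point identification from additional variables and restrictions on the errors. Yanagi lists point identification with endogenous error as an open problem.

Latent class methods identify error rates from a few conditionally independent measurements (Dawid and Skene, 1979; Hu, 2008; Allman, Matias and Rhodes, 2009). Egami and Shin (2026) and Dell and Rambachan (2026) discuss multiple measurements in machine annotation. To my knowledge, these identification results do not cover an unobserved $m$-dimensional vector of error rates with an unrestricted distribution. Chen, Rambachan and Tamer (2026) drop conditional independence and obtain bounds from external calibration. The model here lies between these two approaches.

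The rate $\sqrt m$ is familiar from the jury theorem of Berend and Paroush (1998). The closest statistical work gives each unit one success probability, common to all its trials. Tian, Kong and Valiant (2017) estimate the distribution of that probability, and Lee and Valiant (2021) estimate the share of units above a known threshold. The preprint arXiv:2612.48663 estimates such threshold quantities by polynomial approximation, at a resolution corresponding to the term $\sqrt{m/\log n}$ here. I allow the probability to vary across trials and the thresholds to be unknown. I am not aware of an earlier appearance of the $\log m$ threshold.

Bounding a linear program by complex analysis, and using its dual in a two-point lower bound, follows Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). Problem (3) below is a multilinear analogue of the approximation of the sign function studied by Eremenko and Yuditskii (2007).

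## 2 Local average treatment effect framework with repeated measurements

The instrument is $Z\in\{0,1\}$, and the true treatment $T^*=T^*_Z\in\{0,1\}$ is unobserved. The researcher sees $Z$, the outcome $Y=Y_{T^*}$, and the measurements $R=R_{T^*}\in\{0,1\}^m$. The complier share and the local average treatment effect are
$$\rho=P(T_0^*<T_1^*),\qquad \theta=E[Y_1-Y_0\mid T_0^*<T_1^*].$$

**Assumption 1.** (i) For $t=0,1$, $Z$ is independent of $(Y_t,R_t,T_0^*,T_1^*)$, and $E|Y_t|<\infty$. (ii) $T_1^*\ge T_0^*$ and $\rho>0$. (iii) $0<P(Z=1)<1$.

Write $\Delta E[X\mid Z]=E[X\mid Z=1]-E[X\mid Z=0]$. By Imbens and Angrist (1994),
$$\theta\rho=\Delta E[Y\mid Z].\tag{1}$$

For $p\in[0,1]^m$, let $B_p$ be the law of independent Bernoulli variables with means $p_j$. For a finite signed measure $\nu$, let $B_\nu=\int B_p\,d\nu(p)$. The mass of a nonnegative measure is $|\nu|$. Vector inequalities are coordinatewise.

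**Assumption 2.** There are a nonrandom $\tau\in[0,1]^m$ and random vectors $p_0,p_1\in[0,1]^m$ such that, among compliers and for $t=0,1$:

(i) the law of $R_t$ given $(Y_t,p_t)$ is $B_{p_t}$;

(ii) $p_0\le\tau\le p_1$;

(iii) $2\|p_t-\tau\|_1\ge s$.

Part (i) alone has no content, since one can take $p_t=R_t$. Part (ii) says that, for each measurement, the largest false positive rate and the largest false negative rate add up to at most one. It is the heterogeneous version of the condition in Hausman, Abrevaya and Scott-Morton (1998). Part (iii) bounds only the total signal, so the informative measurements may differ from person to person.

The joint law of $(Y_t,p_t)$ is otherwise free. Errors can therefore be correlated with each other and with the outcome. Always-takers and never-takers may misreport in any way.

Let $\mathcal M(s)$ be the set of structures satisfying Assumptions 1 and 2. Let $\mathcal M_{1/2}(s)$ be the subset with every $\tau_j=1/2$. Let $\mathcal M^\circ(s)$ be the further subset in which each complier's error probability on each measurement is at most $(1-s/m)/2$. Thus
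$$\mathcal M^\circ(s)\subset\mathcal M_{1/2}(s)\subset\mathcal M(s)\subset\mathcal M(0).$$

A pair of finite nonnegative measures $(\nu_0,\nu_1)$ on $[0,1]^m$ is *$s$-admissible with threshold $\tau$* if $\nu_t$ is carried by the values of $p_t$ allowed in (ii) and (iii). The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Identified set for the local average treatment effect

Let $\mu_Y$ be the law of $Y$. Let $f_z(y,\omega)$ be the density of $(Y,R)$ given $Z=z$, with respect to $\mu_Y$ and counting measure.

**Lemma 3.** The sharp identified set under $\mathcal M(s)$ consists of the ratios $\Delta E[Y\mid Z]/\rho$ with $\rho>0$ of the following form. There is a measurable family of $s$-admissible pairs $(\nu_0^y,\nu_1^y)$ with a common threshold such that, for almost every $y$,
$$f_1(y,\cdot)-f_0(y,\cdot)=B_{\nu_1^y}-B_{\nu_0^y},\qquad B_{\nu_0^y}\le f_0(y,\cdot),\tag{2}$$
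and $\rho=\int|\nu_0^y|\,d\mu_Y=\int|\nu_1^y|\,d\mu_Y$.

Define the worst-case relative width of a model by
$$W(\mathcal M)=\sup\left(1-|\theta|/|\theta'|\right)=\sup\left(1-\rho'/\rho\right).$$
The supremum is over pairs of structures in $\mathcal M$ that generate the same data distribution, with $\Delta E[Y\mid Z]\ne0$. Point identification throughout the model means $W=0$. At the other extreme, $W=1$ means that the ratio of the endpoints can be arbitrarily large.

**Theorem 4.** Let $1\le s\le m/2$ and $A=s/\log(em/s)$.

(i) Suppose the data come from a structure in $\mathcal M(s)$. Every structure in $\mathcal M(0)$ with the same data distribution satisfies
$$\rho'\ge(1-Ce^{-cA})\rho,\qquad (1-Ce^{-cA})|\theta'|\le|\theta|.$$

(ii) The widths satisfy
$$ce^{-CA}\le W(\mathcal M^\circ(s))\le W(\mathcal M(s))\le Ce^{-cA}.$$

(iii) As $m\to\infty$, each of these widths tends to zero if and only if $s/\log m\to\infty$. Both tend to one if $s/\log m\to0$.

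In part (i) the competing structure may have different thresholds and no signal at all. The sharp upper bound on $|\theta|$ thus adapts to the true signal. A known value of $s$ is used only for the lower bound on $|\theta|$. Part (ii) also shows that no finite $m$ gives exact identification throughout the model.

The instrument is essential when the thresholds are unknown. Suppose three groups answer "yes" to every question with probabilities $0.1$, $0.5$ and $0.9$. The measurements alone cannot tell whether the middle group is treated, however many there are. In (2), treated compliers enter with a positive sign and untreated compliers with a negative sign. The proof uses these signs in place of knowledge of $\tau$.

The logarithm has a geometric source. When $\tau$ is known, two observationally equivalent structures produce a polynomial of degree at most $m$ that is bounded on two tangent discs. Its value at the point of tangency is $\rho-\rho'$. Such a polynomial remains bounded between the discs up to a distance of order $1/\log m$ from that point. The signal then makes $\rho-\rho'$ exponentially small in $s$ times this distance.

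### 3.1 Total variation bound and the identified set

Ura's upper bound replaces $\rho$ in (1) by $TV_{(Y,R)}$, the total variation distance between the laws of $(Y,R)$ in the two instrument groups.

**Lemma 5.** Let $1\le s\le m/2$. Every structure in $\mathcal M(s)$ has $TV_{(Y,R)}\ge(1-2e^{-s^2/(2m)})\rho$. Some structure in $\mathcal M^\circ(s)$ with $\theta\neq0$ has $TV_{(Y,R)}\le(1-\tfrac14e^{-2s^2/m})\rho$.

The total variation bound therefore converges uniformly to $|\theta|$, in ratio, if and only if $s/\sqrt m\to\infty$. Any imputed treatment with values in $[0,1]$ has a first stage of at most $TV_{(Y,R)}$. Majority votes and fitted treatment probabilities are thus subject to the same limit.

### 3.2 Known thresholds

Let $\mathcal M$ be $\mathcal M^\circ(s)$ or $\mathcal M_{1/2}(s)$, and let $\mathcal A$ be the set of values of $p_1$ that it allows. Call a score $g:\{0,1\}^m\to\mathbb R$ *odd* if $g(\mathbf 1-\omega)=-g(\omega)$. Define
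$$\mathcal E=\min_{g\text{ odd}}\ \max_{p\in\mathcal A}\left|\int g\,dB_p-1\right|.\tag{3}$$
For $\mathcal M^\circ(s)$, symmetry and multilinearity reduce (3) to a linear program with $m+1$ pairs of constraints.

**Theorem 6.** Let $\mathcal M$ be either of these two models.

(i) For $0<s\le m$, $W(\mathcal M)=2\mathcal E/(1+\mathcal E)$. A minimizer $g$ in (3) satisfies $|\tfrac12\Delta E[g(R)\mid Z]-\rho|\le\mathcal E\rho$ throughout $\mathcal M$.

(ii) If $s/\log m\to\infty$ and $s/m\to0$, then
$$W(\mathcal M)=\exp\left\{-(\pi+o(1))\frac{s}{\log(m/s)}\right\}.$$

Bounds built from a single Wald ratio, with $g(R)/2$ in place of the treatment, thus attain the best worst-case width.

### 3.3 Covariates and outcome-dependent thresholds

Let $V$ be a vector of covariates. Suppose that Assumption 1 (i), Assumption 1 (iii) and Assumption 2 (i) hold conditionally on $V$, with $E|Y_t|<\infty$. In Assumption 2 (ii) and (iii), compare $p_t$ with $\tau(Y_t,V)$ for an unknown measurable function $\tau$. Separation is then required only between compliers with the same observed outcome and covariates. The right side of (1) becomes $E[\Delta E[Y\mid Z,V]]$ (Frölich, 2007), and the same replacement is made in the definition of $W$.

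**Theorem 7.** Theorem 4 holds with $\mathcal M(s)$ and $\mathcal M(0)$ enlarged in this way.

## 4 Inference

Return to the model of Section 2. Throughout this section, $Y_0,Y_1\in[0,1]$, $P(Z=1)=1/2$, and the sample is i.i.d. of size $n\ge m^2$. Put
$$A_n=\min\left\{\log n,\ \frac{s}{\log(em/s)+\sqrt{m/\log n}}\right\}.$$

For a signed measure $D$ on $\{0,1\}^m$, define
$$\|D\|_r=\sup\Big|\sum_\omega D(\omega)\prod_{j=1}^m\{1+\zeta\beta_j(\omega_j-\tau_j)\}\Big|.\tag{4}$$
The supremum is over $\tau\in[0,1]^m$, $\beta\in\{1/2,1\}^m$, and complex $\zeta$ with $|\mathrm{Re}\,\zeta|\le8r^2$ and $|\mathrm{Im}\,\zeta|\le4r$.

Take $r=10^{-3}A_n/s$, and let
$$\hat D(\omega)=\frac2n\sum_i(2Z_i-1)1\{R_i=\omega\},\qquad \hat D_Y=\frac2n\sum_i(2Z_i-1)Y_i,$$
$$\lambda_n=e^{17mr^2}\left(4\sqrt{\frac{\log(8\cdot4^mn^2/\alpha)}{n}}+\frac{8m}{n}\right),\qquad b_n=\sqrt{\frac{8\log(4/\alpha)}{n}}.$$
The confidence set $\mathcal C_n$ consists of the $\theta'\in[-1,1]$ for which some $s$-admissible pair with $|\nu_0'|=|\nu_1'|=\rho'\in(0,1]$ satisfies
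$$\|\hat D-B_{\nu_1'}+B_{\nu_0'}\|_r\le\lambda_n,\qquad|\hat D_Y-\theta'\rho'|\le b_n .$$

**Theorem 8.** Let $1\le s\le m/2$ and $0<\alpha\le1/4$, and maintain the conditions of this section.

(i) Under every structure in $\mathcal M(s)$, with probability at least $1-\alpha$, the set $\mathcal C_n$ contains $\theta$ and has diameter at most $C_\alpha e^{-cA_n}/\rho$. The constant $C_\alpha$ depends only on $\alpha$.

(ii) Fix $\rho_0\in(0,1)$. Suppose a confidence set has coverage at least $1-\alpha$ under all structures in $\mathcal M^\circ(s)$ with $\rho\ge\rho_0$. Under one of them, its diameter is at least $c\rho_0(1-\rho_0)e^{-CA_n}$ with probability at least $1/4$.

Over structures with $\rho\ge\rho_0$, shrinking confidence sets therefore exist exactly when $s/(\log m+\sqrt{m/\log n})\to\infty$. Knowing the thresholds does not change this condition. The set $\mathcal C_n$ is a theoretical benchmark: its constants are conservative, and I make no claim about the cost of computing it.

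## 5 Numerical example

Take $m=3$ and the model $\mathcal M^\circ(3\delta)$, so that every error probability is at most $(1-\delta)/2$. Code the measurements as $X_j\in\{-1,1\}$. An optimal score in (3) is proportional to
$$X_1+X_2+X_3-\frac{3}{1+\delta+\delta^2}X_1X_2X_3 .$$

To verify this, note that an optimal score can be taken to be symmetric, and hence a combination of $\sum_jX_j$ and $\prod_jX_j$. Its extreme means occur at the vertices of $\mathcal A$. At a vertex with $k$ perfect measurements, these two statistics have means $k+(3-k)\delta$ and $\delta^{3-k}$. The displayed score has its smallest mean at both $k=0$ and $k=3$, and its largest at $k=2$. The vector of means at $k=2$ is a positive combination of those at $k=0$ and $k=3$, so no score has a smaller ratio of largest to smallest mean. Hence
$$\frac1{1-W}=\frac{2+3\delta^2+\delta^3}{3\delta(1+\delta)}.$$
The corresponding ratio is $1/\delta$ if only one measurement is retained, and $2/(3\delta-\delta^3)$ if only the majority vote is retained.

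| Largest error probability | One measurement | Majority vote | Optimal score |
|---|---|---|---|
| 0.1 | 1.250 | 1.059 | 1.026 |
| 0.2 | 1.667 | 1.263 | 1.144 |
| 0.3 | 2.500 | 1.761 | 1.514 |

*Table 1: Worst-case ratio of the upper to the lower bound on $|\theta|$.*

## 6 Conclusion

Under Assumptions 1 and 2, repeated measurements remove the effect of endogenous misclassification in the limit once each complier's signal dominates $\log m$. No weaker lower bound on the signal suffices. Two questions remain. I have not determined whether the constant $\pi$ survives when the thresholds are unknown. It would also be useful to have a tractable procedure with the guarantees of Theorem 8.

## Appendix A: A stability inequality

For complex $\zeta$, write $\zeta=x+iy$. For $a\in[-1,1]^m$, let $Q_a(\zeta)=\prod_j(1+\zeta a_j)$ and $N=\sum_ja_j$. Since $|1+\zeta a_j|^2=1+2a_jx+a_j^2|\zeta|^2$,
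$$|Q_a(\zeta)|\le\exp\{Nx+\|a\|_1|\zeta|^2/2\}.\tag{5}$$
Let $\mathbf K=\{|x|\le|\zeta|^2/2\}$. This is the complement of the two open unit discs centered at $\pm1$.

**Lemma 9.** Let $0<b\le1$ and $M\ge1$. Suppose a polynomial $F$ satisfies $|F|\le e^m$ on $\mathbf K\cap\{|\zeta|\le b\}$ and $|F|\le M$ on $\partial\mathbf K\cap\{|\zeta|\le b\}$. Then, for $\zeta\in\mathbf K$ with $0<|\zeta|\le b$,
$$\log|F(\zeta)|\le\log M+7m\,e^{-\pi(1/|\zeta|-1/b)}.$$

*Proof.* The claim is immediate if $1/|\zeta|-1/b\le1/2$. Otherwise $1/\zeta$ lies in one of the half-strips $\{|\mathrm{Re}|\le1/2,\ |\mathrm{Im}|\ge1/b\}$, at a distance $\ell\ge1/|\zeta|-1/b-1/2$ from its base. Inversion maps this half-strip into $\mathbf K\cap\{|\zeta|\le b\}$, and maps its sides into $\partial\mathbf K$. The harmonic measure of the base is at most
$$(2/\pi)\arctan(1/\sinh\pi\ell)\le(4/\pi)e^{-\pi\ell}.$$
Apply the maximum principle to $\log|F|$ and use $(4/\pi)e^{\pi/2}<7$. ∎

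**Lemma 10.** Let $0<s\le m$ and $0<r\le10^{-3}/\log(em/s)$. Let $(\nu_0,\nu_1)$ be $s$-admissible and $(\nu_0',\nu_1')$ be $0$-admissible, possibly with different thresholds. Let $M$ be the sum of the four masses, and put
$$\Lambda=\nu_1-\nu_0-\nu_1'+\nu_0',\qquad\lambda=\|B_\Lambda\|_r .$$
Then
$$|\nu_1|-|\nu_1'|\le CMe^{-csr}+C\lambda e^{sr+mr^2}\log(1/r).$$

*Proof.* By scaling, let $M=1$. Assume $\lambda\le1$, since otherwise the claim is trivial.

*Step 1: Reduction to one index.* Let $\tau$ and $\tau'$ be the thresholds. I may assume $\sum_j(\tau_j'-\tau_j)\ge0$. Otherwise, the reflection $p\mapsto\mathbf 1-p$ preserves (4) and yields the bound for $|\nu_0|-|\nu_0'|$. Taking $\zeta=0$ in (4) shows that this differs from $|\nu_1|-|\nu_1'|$ by at most $\lambda$.

Put $d=\sum_j(\tau_j'-\tau_j)_+\le m$. Let $\beta_j=1$ if $\tau_j'\ge\tau_j$, and $\beta_j=1/2$ otherwise. Give a point $p$ the coordinates $a_j=\beta_j(p_j-\tau_j)$. Attach to it the sign $\epsilon=1$ when it is drawn from $\nu_1$ or $\nu_1'$, and $\epsilon=-1$ otherwise. Then:

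- under $\nu_1$: $a\ge0$ and $N\ge s/4$;
- under $\nu_0$: $a\le0$ and $N\le-s/4$;
- under $\nu_1'$: $\sum_j(-a_j)_+\le d$ and $N\ge d/2$;
- under $\nu_0'$: $\sum_j(a_j)_+\le d$.

In all four cases $\|a\|_1\le\epsilon N+2d$. By (5),
$$|Q_a(\zeta)|\le\exp\{N(x+\epsilon|\zeta|^2/2)+d|\zeta|^2\}.\tag{6}$$

Set $\kappa=10^{-3}$, $\xi=\kappa r$ and $\sigma^2=s/\xi+d/\kappa$. Define
$$L=\sigma^2r,\quad H=\sigma^2r^2,\quad U=\sigma^2\xi=s+dr,\quad h=\sigma^2\xi^2=\kappa(sr+dr^2),\quad\eta=e^{-H/500}.$$
Note that $r\le\kappa$, that $s$ and $d$ are at most $\kappa\sigma^2$, and that $\eta=e^{-2000h}$. I may assume $h\ge256$, since otherwise $sr$ is bounded and the claim is trivial.

*Step 2: Two test functions.* Let $x_r=1-\sqrt{1-r^2}\in[r^2/2,r^2]$. Let $\Gamma_{-1}$ be the vertical segment from $x_r-ir$ to $x_r+ir$. Let $\Gamma_1$ run from $-x_r-ir$ to $-x_r+ir$, by way of a horizontal segment, then $\Gamma_{-1}$, then another horizontal segment. The endpoints of $\Gamma_\epsilon$ satisfy $x+\epsilon|\zeta|^2/2=0$.

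For real $u$, put $\phi_u(\zeta)=\sigma^2\zeta^2/2-u\zeta+\log Q_a(\zeta)$ and
$$\chi_u=\frac{\sigma}{i\sqrt{2\pi}}\int_{\Gamma_\epsilon}e^{\phi_u(\zeta)}d\zeta,\qquad J_u=\frac1{2\pi i}\int_{\Gamma_\epsilon}e^{\phi_u(\zeta)}\frac{d\zeta}\zeta .$$
These are real functions of $(a,\epsilon)$, and $\partial_uJ_u=-\chi_u/(\sigma\sqrt{2\pi})$. I claim that, for $0\le u\le U$,
$$\Big|\int\chi_u\,d\Lambda\Big|\le C(\eta+\lambda e^{h/2}),\qquad\Big|\int J_u\,d\Lambda\Big|\le C\big(\eta+\lambda e^{h/2}\log(1/r)\big).\tag{7}$$

Let $F_t=\int Q_a\,d(\nu_t-\nu_t')$. By (4), $|F_1-F_0|\le\lambda$ on $\Gamma_{-1}$ and on $\mathbf K\cap\{|\zeta|\le4r\}$. On the latter set, (5) gives $|F_1|\le e^m$. Inequality (6) bounds $F_1$ on the left part of $\partial\mathbf K$ and $F_0$ on the right part. Hence $|F_1|\le2e^{16dr^2}$ on $\partial\mathbf K\cap\{|\zeta|\le4r\}$.

The two horizontal segments lie in $\mathbf K\cap\{|\zeta|\le2r\}$. The restriction on $r$ implies $7me^{-\pi/(4r)}\le7se^{-1/(4r)}\le sr^2$. Lemma 9 with $b=4r$ therefore gives $|F_1|\le2e^{17\kappa H}$ on these segments. There, also, $|e^{\sigma^2\zeta^2/2-u\zeta}|\le e^{-0.49H}$. They contribute $O(\eta)$ to (7).

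What remains is an integral of $F_1-F_0$ over $\Gamma_{-1}$. On this segment $|e^{\sigma^2\zeta^2/2-u\zeta}|\le e^{h/2-\sigma^2y^2/2}$, and $\int|d\zeta|/|\zeta|\le C\log(1/r)$. This proves (7).

*Step 3: Values of the test functions.* Move the path to a vertical segment $\{x=x_0,\ |y|\le r\}$, joined horizontally to the endpoints. If $x_0<0$, the pole adds one to $J_u$.

Call a point *central* if $|N|\le L/10$. For a central point, let $|u|\le L/5$ and $|x_0|\le2r/5$. On the horizontal pieces, (6) gives
$$\mathrm{Re}\,\phi_u\le H(-0.42+0.12+3\kappa)\le-H/4,$$
so they contribute $O(e^{-H/5})$. For $|\zeta|\le2r$,
$$|\phi_u''-\sigma^2|\le2\|a\|_1\le5\kappa\sigma^2 .$$
Since $|\phi_u'(0)|=|N-u|\le0.3L$, the derivative $\phi_u'$ has a real zero with absolute value at most $r/3$. Take it as $x_0$. Taylor's formula gives
$$|\phi_u(x_0+iy)-\phi_u(x_0)+\sigma^2y^2/2|\le2.5\kappa\sigma^2y^2 .$$
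Integrating in $y$, and using $\sigma r\ge16/\kappa$, yields
$$\chi_u=\vartheta\exp\Big\{\min_{|x|\le2r/5}\phi_u(x)\Big\}+O(e^{-H/5})\quad\text{for some }\vartheta\in[1/2,2].\tag{8}$$

For any $|x_0|\le2r/5$, Taylor's formula and $\log Q_a(x_0)\le Nx_0$ give
$$\mathrm{Re}\,\phi_u(x_0+iy)\le\sigma^2x_0^2/2+(N-u)x_0-\sigma^2y^2/4 .$$
Suppose $1/\sigma\le b\le2r/5$ and $|N-u|\ge\sigma^2b$. The choice $x_0=-b\,\mathrm{sgn}(N-u)$ gives
$$|J_u-1\{N>u\}|\le e^{-\sigma^2b^2/2}+O(e^{-H/5}).\tag{9}$$
With $b=r/10$, this shows $J_{-L/5}=1+O(\eta)$ and $J_{L/5}=O(\eta)$. By (8), $\partial_uJ_u\le Ce^{-H/5}/\sigma$. Since $L/\sigma=\sqrt H$, it follows that
$$-C\eta\le J_u\le1+C\eta\qquad(|u|\le L/5).\tag{10}$$

For a noncentral point, let $0\le u\le U$ and take $x_0=-(r/10)\,\mathrm{sgn}\,N$. Along the horizontal pieces, $x+\epsilon|\zeta|^2/2$ increases in $x$ and vanishes at the endpoint of $\Gamma_\epsilon$. The first term of the exponent in (6) is thus nonpositive, and again $\mathrm{Re}\,\phi_u\le-H/4$. On the vertical segment,
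$$\mathrm{Re}\,\phi_u\le H\left\{\tfrac1{200}+\tfrac\kappa{10}-\tfrac1{10}\left(\tfrac1{10}-r\right)+2\kappa\right\}\le-\frac H{400}.$$
For noncentral points, therefore,
$$\chi_u=O(\eta),\qquad J_u=1\{N>0\}+O(\eta).\tag{11}$$

*Step 4: Little of $\nu_1$ lies near its threshold.* I claim that
$$\nu_1(N<U/8)\le C(e^{-s\xi/4}+\lambda e^h).\tag{12}$$
If $d<16s$, then $U\le2s$ and the left side is zero. Suppose $d\ge16s$, so that $U\le d/8$. Let $I=e^{h/2}\chi_U$ and
$$\psi(x)=\phi_U(x)+h/2=\sigma^2(x-\xi)^2/2+\log Q_a(x).$$
By (8) and (11), $I=\vartheta e^{\min\psi}+O(e^{-h})$ at central points, and $I=O(e^{-h})$ elsewhere. In particular $I\ge-Ce^{-h}$ at every point. Moreover:

- Under $\nu_0$, $\psi(\xi)\le N\xi\le-s\xi/4$.
- Under $\nu_1'$, $N\ge4U$, so $\psi(-\xi)\le2h-N\xi\le-2h$.
- Under $\nu_1$ with $N\le U$, the point is central and $\psi\ge0$. This is clear for $x\ge0$. For $x<0$, use $\log Q_a(x)\ge-2N|x|$ and $\sigma^2(x-\xi)^2/2\ge2U|x|$.

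Combining these facts with (7) and $h\ge s\xi$,
$$\tfrac12\nu_1(N\le U)-Ce^{-h}\le\int I\,d(\nu_1+\nu_0')=\int I\,d\Lambda+\int I\,d(\nu_0+\nu_1')\le C(e^{-s\xi/4}+\lambda e^h).$$
This proves (12).

*Step 5: Conclusion.* Take $u=U/16$, and use (9) with $b=\xi/16$ together with (10) and (11). Up to errors $O(e^{-h/512})$, the function $J_u$ lies in $[0,1]$, equals one when $N\ge U/8$, and equals zero when $N\le0$. Hence
$$|\nu_1|-|\nu_1'|\le\int J_u\,d\Lambda+\nu_1(N<U/8)+Ce^{-h/512}.$$
The lemma follows from (7), (12) and $\kappa sr\le h\le sr+mr^2$. ∎

## Appendix B: Proofs

### Proof of Lemma 3

Disintegrate $P(T_0^*<T_1^*,\,Y_t\in dy,\,p_t\in dp)$ as $\nu_t^y(dp)\mu_Y(dy)$. Compliers contribute $B_{\nu_z^y}$ to $f_z(y,\cdot)$. The other types contribute the same nonnegative amount to $f_0$ and $f_1$. This gives (2).

Conversely, given (2), assign mass $\rho$ to compliers. For them, draw $(Y_t,p_t)$ from $\nu_t^y(dp)\mu_Y(dy)/\rho$, independently over $t$, and draw $R_t$ from $B_{p_t}$. Let everyone else be a never-taker, with subdensity $f_0(y,\cdot)-B_{\nu_0^y}$. Draw $Z$ independently. This structure lies in $\mathcal M(s)$ and reproduces the data. Equation (1) gives its effect. ∎

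### Two lemmas for the lower bounds

Let $\mathcal M$ and $\mathcal A$ be as in Section 3.2. Write $\check\mu$ for the image of $\mu$ under $p\mapsto\mathbf 1-p$. A *$(\gamma,\lambda)$-pair* consists of nonnegative measures $\mu,\mu'$ on $\mathcal A$ with
$$|\mu|+|\mu'|=1,\qquad|\mu|-|\mu'|=\gamma,\qquad\|B_{\mu-\mu'}-B_{\check\mu-\check\mu'}\|_{\ell^1}\le\lambda .$$

**Lemma 11.** Given a $(\gamma,\lambda)$-pair with $\gamma\ge0$ and $\rho_0\in(0,1)$, there are two structures in $\mathcal M$ with the following properties. Both have a binary outcome, $P(Z=1)=1/2$ and $\Delta E[Y\mid Z]=\rho_0$. Their complier shares are $\rho_0+(1-\rho_0)(1\pm\gamma)/2$, and their data distributions are within total variation $\lambda$. In particular, $\lambda=0$ implies $W(\mathcal M)\ge2\gamma/(1+\gamma)$.

*Proof.* In both structures, a share $\rho_0$ consists of perfectly measured compliers with $(Y_0,Y_1)=(0,1)$. Everyone else has $Y_0=Y_1=0$ and $p_0=\mathbf 1-p_1$. In the first structure these people are compliers with $p_1$ distributed as $(1-\rho_0)\mu$, and never-takers with $p_1$ distributed as $(1-\rho_0)\mu'$. The second structure exchanges $\mu$ and $\mu'$.

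The two laws agree when $Z=0$. When $Z=1$, they differ by $(1-\rho_0)(B_{\mu-\mu'}-B_{\check\mu-\check\mu'})$ on $\{Y=0\}$. The last claim follows on letting $\rho_0\to0$. ∎

For $r>0$, let $q=\sqrt{\zeta^2+r^2}$ be the branch with positive real part on the plane slit along $\{iy:|y|\ge r\}$. It is even. Let $v=q+\zeta$. For $x\le0$,
$$\mathrm{Re}\,v\ge0,\qquad|v|\le r^2/\max(r,|\zeta|).\tag{13}$$
Indeed, $v=r^2/(q-\zeta)$, and $q$ and $-\zeta$ lie in the same closed quadrant. Thus $|q-\zeta|^2\ge|q|^2+|\zeta|^2\ge\max(r,|\zeta|)^2$.

**Lemma 12.** Let $1\le s\le m/2$ and $\delta=s/m$. For an absolute constant $C_0$, put $\gamma(r)=e^{-sr(1+9\delta r)}/(1+C_0sr)$. The model $\mathcal M^\circ(s)$ admits pairs with:

(a) $\lambda=0$ and $\gamma\ge e^{-3s}$;

(b) $\lambda=0$ and $\gamma\ge(1-C/m)\gamma(r)$, where $r=\pi/\log(1/\ell)$, provided that $\ell=10(s+\log m)/m\le e^{-7}$;

(c) $\lambda=1/(4n)$ and $\gamma\ge\gamma(r)/2$, where $r=200\sqrt{(\log n)/m}$, provided that $r\le1/2$, $s^2\le m\log n$ and $n\ge m^2$.

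*Proof.* Let $w=(1+\zeta)/(1+\delta\zeta)$, so that $1+\delta\zeta=(1-\delta)/(1-\delta w)$. A real polynomial of degree at most $m$ can be written as
$$F(\zeta)=(1+\delta\zeta)^m\sum_{k=0}^m\alpha_kw^k .$$
Spread the signed mass $\alpha_k$ uniformly over the vertices of $\mathcal A=[(1+\delta)/2,1]^m$ with $k$ coordinates equal to one. The resulting signed law of the measurements is exchangeable. It gives $\sum_j(2\omega_j-1)$ the Fourier transform $\vartheta\mapsto\cos^m\vartheta\,F(i\tan\vartheta)$.

Normalize the mixing measure and take its positive and negative parts. Fourier inversion over the $m+1$ possible sums shows that they form a pair with
$$\gamma=\frac{F(0)}{\sum_k|\alpha_k|},\qquad\lambda=\frac{m+1}{\sum_k|\alpha_k|}\,\sup_{\zeta\in i\mathbb R}\frac{|F(\zeta)-F(-\zeta)|}{|1+\zeta|^m}.\tag{14}$$

For (a), take $F=1$. Then $\sum_k|\alpha_k|=\{(1+\delta)/(1-\delta)\}^m\le e^{3s}$.

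Parts (b) and (c) approximate the even function $\Phi=(1-\delta q)^m$, with $r\le1/2$. Note that $\Phi(0)\ge e^{-sr(1+\delta r)}$. Put $z=\delta v/(1+\delta\zeta)$ and
$$\Psi=\frac{\Phi}{(1+\delta\zeta)^m}=(1-z)^m=\sum_{k\ge0}\psi_kw^k .$$
The disc $|w|\le1$ corresponds to $\mathbf D=\{|1+(1+\delta)\zeta|\le1\}$, on which $|1+\delta\zeta|\ge(1-\delta)/(1+\delta)\ge1/3$. There, (13) gives $|z|\le3\delta r$ and $\mathrm{Re}\,z\ge-3\delta^2r^2$. Hence $|1-z|\le e^{8\delta^2r^2}$.

Next, $v'=v/q$ and $||\zeta|^2-r^2|\le|q|^2\le9$ on $\mathbf D$. Parametrize the part of $\partial\mathbf D$ with $|\zeta|\le1$ by $t=|\zeta|$. This gives
$$\oint_{\partial\mathbf D}|dz|\le C\delta\oint_{\partial\mathbf D}\frac{|v|}{|q|}|d\zeta|\le C\delta\left(r^2+\int_0^\infty\frac{r^2\,dt}{\max(r,t)\sqrt{|t^2-r^2|}}\right)\le C\delta r .$$
Hardy's inequality (Duren, 1970), applied to the derivative of $\Psi$ in $w$, states that $\sum_{k\ge1}|\psi_k|\le\frac12\oint|d\Psi|$. Therefore
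$$\sum_k|\psi_k|\le(1+C_0sr)e^{8\delta sr^2}.\tag{15}$$

*Part (b).* The function $G(\zeta)=\cot\{\pi/(2(1+\delta)\zeta)\}$ maps the complement of $\mathbf D\cup-\mathbf D$ conformally onto the exterior of the unit disc. On the slits of $q$, $|G|\ge(1+\ell)/(1-\ell)>e^\ell$. For $|\zeta|\ge3$, $|G|\ge\cot(\pi/6)>e^\ell$. Thus $\Phi$ is analytic on and inside the curve $|G|=e^\ell$, and is bounded there by $e^{4s}$.

Faber's expansion (Gaier, 1987) then gives $\Phi=\sum_kc_kP_k$ on $\mathbf D\cup-\mathbf D$, with $|c_k|\le e^{4s-k\ell}$. The Faber polynomials $P_k$ have degree $k$ and are defined by
$$\sum_kP_k(\zeta)t^k=\frac{tf'(t)}{f(t)},\qquad f(t)=\frac1{G^{-1}(1/t)-\zeta}.$$
For $\zeta\in\mathbf D\cup-\mathbf D$, the function $f$ is univalent in the unit disc and vanishes at zero. Koebe's distortion theorem (Duren, 1983) gives $|tf'/f|\le(1+|t|)/(1-|t|)$. Cauchy's estimate at $|t|=k/(k+1)$ yields $|P_k(\zeta)|\le e(2k+1)$.

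Truncate the expansion at degree $m$. Average it under $\zeta\mapsto-\zeta$ and conjugation to obtain an even real polynomial $F$. Since $\ell\ge1/m$, it satisfies $|F-\Phi|\le Cm^2e^{4s-m\ell}$ on $\mathbf D$. Cauchy's estimate in $w$ gives
$$|\alpha_k-\psi_k|\le Cm^2e^{7s-m\ell}=Cm^{-8}e^{-3s}.$$
Since $\Phi(0)\ge e^{-s}$, part (b) follows from (14) and (15).

*Part (c).* Let $w_r=|w(ir)|$. Then $e^{r^2/4}\le w_r\le1.12$. The set $\{|w|<w_r\}$ is the disc
$$(1-w_r^2\delta^2)(|\zeta|^2-r^2)+2(1-w_r^2\delta)x<0 .$$
Its part with $x\ge0$ lies in $|\zeta|<r$, so it avoids the slits. On this disc $|v|\le3r$ and $|1+\delta\zeta|\ge1/4$. Hence $|\Psi|\le e^{12sr}$ and $|\psi_k|\le e^{12sr}w_r^{-k}$.

Take $\alpha_k=\psi_k$ for $k\le m$. Let $\zeta$ be imaginary, so that $|w(-\zeta)|=|w(\zeta)|$. Summing the tail in the first case below, and the retained terms in the second, gives
$$\frac{|F-\Phi|}{|1+\zeta|^m}\le\frac{e^{12sr}w_r^{-m}}{\sqrt{w_r}-1}\quad\text{if }|w|\le\sqrt{w_r},$$
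$$\frac{|F|}{|1+\zeta|^m}\le(m+1)e^{12sr}w_r^{-m/2}\quad\text{if }|w|>\sqrt{w_r}.$$
Because $sr\le200\log n$ and $mr^2=40000\log n$, both right sides are at most $(m+1)n^{-2600}$. Also $\Phi(0)\ge n^{-400}$. The first bound at $\zeta=0$ therefore gives $\sum_k|\alpha_k|\ge F(0)\ge\Phi(0)/2$. Since $\Phi$ is even, the value of $\lambda$ in (14) is at most $4(m+1)^2n^{-2200}\le1/(4n)$. Inequality (15) gives $\gamma\ge\gamma(r)/2$. ∎

### Proof of Theorems 4 and 7

Two observationally equivalent structures both satisfy (2). For almost every outcome value, apply Lemma 10 with $\lambda=0$ and $r=10^{-3}/\log(em/s)$. Integrating gives
$$\rho-\rho'\le Ce^{-cA}(\rho+\rho').$$
Part (i) is trivial if $\rho'\ge\rho$, and otherwise follows from this inequality and (1). It implies the upper bound in (ii).

For the lower bound, note that $s\le s+\log m\le2s\log(em/s)$. Lemma 12 (b) therefore applies once $m/s$ exceeds an absolute constant, and its radius satisfies
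$$r=(\pi+o(1))/\log(m/s)\quad\text{as }m/s\to\infty.\tag{16}$$
For large $m/s$, this gives a pair with $\lambda=0$ and $\gamma\ge ce^{-CA}$. For bounded $m/s$, Lemma 12 (a) gives the same. Lemma 11 completes (ii).

As $m\to\infty$, $A\to\infty$ if and only if $s/\log m\to\infty$. If instead $s/\log m\to0$, then $sr\to0$ by (16). In that case $\gamma\to1$, and hence $W\to1$. This proves (iii).

For Theorem 7, disintegrate with respect to $(Y,V)$. The equality in (2) holds for almost every value of $(Y,V)$, and each structure has a fixed threshold at that value. The constants in Lemma 10 do not depend on the thresholds, so the same integration applies. The lower bounds continue to hold because the model has been enlarged. ∎

### Proof of Lemma 5

By Hoeffding's inequality, the rule $1\{\sum_j(\omega_j-\tau_j)>0\}$ misclassifies each complier with probability at most $e^{-s^2/(2m)}$ in either treatment state. Its first stage is thus at least $(1-2e^{-s^2/(2m)})\rho$, and it is at most $TV_{(Y,R)}$.

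For the second claim, let everyone be a complier with all error probabilities equal to $(1-\delta)/2$, where $\delta=s/m$. Let $Y_0=0$, and let $Y_1$ be an independent fair coin. The laws of $R_0$ and $R_1$ have Hellinger affinity $(1-\delta^2)^{m/2}$. Therefore
$$TV_{(Y,R)}\le\tfrac12+\tfrac12\sqrt{1-(1-\delta^2)^m}\le1-\tfrac14e^{-2s^2/m}.\qquad∎$$

### Proof of Theorem 6

(i) A minimizer $g$ has conditional mean within $\mathcal E$ of $1$ for treated compliers, and within $\mathcal E$ of $-1$ for untreated compliers. This gives the stated inequality. It implies $(1+\mathcal E)\rho'\ge(1-\mathcal E)\rho$ for equivalent structures, so $W\le2\mathcal E/(1+\mathcal E)$.

The number $\mathcal E$ is the distance in $C(\mathcal A)$ from the constant one to a finite-dimensional subspace. Suppose $\mathcal E>0$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $\mathcal A$, of total variation norm one, with $\nu(\mathcal A)=\mathcal E$ and $\int g\,dB_\nu=0$ for every odd $g$. Thus $B_\nu=B_{\check\nu}$. The positive and negative parts of $\nu$ form an $(\mathcal E,0)$-pair, and Lemma 11 gives equality.

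(ii) The lower bound on $W$ follows from Lemma 11, Lemma 12 (b) and (16), since $\delta\to0$ and $sr\to\infty$.

For the upper bound, let $F=\int Q_{2p-\mathbf 1}\,d\nu(p)$. This polynomial is even, and $F(0)=\mathcal E$. By (5) on the left disc, and by evenness on the right disc,
$$\log|F(\zeta)|\le-s(|x|-|\zeta|^2/2)\quad\text{whenever }|x|\ge|\zeta|^2/2.\tag{17}$$
Fix $\varepsilon\in(0,1)$ and let $r=(1-\varepsilon)\pi/\log(m/s)$. On $\mathbf K\cap\{|\zeta|=r\}$, Lemma 9 with $b=M=1$ gives
$$\log|F|\le Cs(s/m)^{\varepsilon/(1-\varepsilon)}=o(sr).$$

Let $\Omega$ be the disc $|\zeta|<r^{3/4}$ with $\mathbf K\cap\{|\zeta|\ge r\}$ removed. The function $\log|F|+s\,\mathrm{Re}\,q$ is subharmonic on $\Omega$. On the outer circle, (13) and evenness give $\mathrm{Re}\,q\le|x|+r^{5/4}$. By (17), the function is at most $Csr^{5/4}$ there.

On the rest of the boundary, $|\zeta|\ge r$, $|x|\le r^{3/2}$ and $\log|F|\le o(sr)$. The identity $|\zeta^2+r^2|^2=(|\zeta|^2-r^2)^2+4r^2x^2$ gives
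$$(\mathrm{Re}\,q)^2=\tfrac12\{|\zeta^2+r^2|+\mathrm{Re}(\zeta^2+r^2)\}\le x^2+r|x|\le2r^{5/2}.$$
The maximum principle at $\zeta=0$ now yields $\log\mathcal E+sr\le o(sr)$. Since $W\le2\mathcal E$ and $\varepsilon$ is arbitrary, the result follows. ∎

### Proof of Theorem 8

(i) Integrating (2) shows that $E\hat D=D=B_{\nu_1}-B_{\nu_0}$, for an $s$-admissible pair with both masses equal to $\rho$. By (5), the products in (4) are bounded by $G=e^{17mr^2}$. Their derivatives in $\zeta$ are bounded by $2mG$.

By multilinearity, the supremum over $\tau$ in (4) is attained on $\{0,1\}^m$. Replace the range of $\zeta$ by a grid of $n^2$ points, with every point within $1/n$ of the grid. Since $\|\hat D-D\|_{\ell^1}\le4$, this changes $\|\hat D-D\|_r$ by at most $8mG/n$. Apply Hoeffding's inequality to the real and imaginary parts of the remaining $4^mn^2$ averages, and to $\hat D_Y$. With probability at least $1-\alpha$,
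$$\|\hat D-D\|_r\le\lambda_n,\qquad|\hat D_Y-\theta\rho|\le b_n .$$
On this event $\theta\in\mathcal C_n$.

The choice of $r$ gives $r\le10^{-3}/\log(em/s)$, $mr^2\le10^{-6}\log n$, $sr\le10^{-3}\log n$ and $\log(1/r)\le C\log n$. Since $m\le\sqrt n$,
$$\lambda_ne^{sr+mr^2}\log(1/r)\le C_\alpha n^{-1/5}.$$
For any $\theta'\in\mathcal C_n$ with associated share $\rho'$, apply Lemma 10 in both directions, with $\lambda\le2\lambda_n$. Because $A_n\le\log n$, this gives $|\rho-\rho'|\le C_\alpha e^{-cA_n}$. The diameter bound follows from
$$\rho|\theta'-\theta|\le2b_n+|\rho-\rho'|.$$

(ii) Three pairs with $\lambda\le1/(4n)$ are available.

- The proof of Theorem 4 gives one with $\gamma\ge ce^{-CA}$.
- Two point masses at $p=\mathbf 1$ give one with $\gamma=1/(8n)$.
- Lemma 12 (c), when it applies, gives one with $\gamma\ge c\exp\{-Cs\sqrt{(\log n)/m}\}$.

When Lemma 12 (c) does not apply, $s\sqrt{(\log n)/m}\ge\min(\log n,A/400)$, so one of the first two pairs satisfies a bound of the same form. Also,
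$$\min\left\{A,\ \log n,\ s\sqrt{(\log n)/m}\right\}\le2A_n .$$
Some pair therefore has $\gamma\ge ce^{-CA_n}$.

The two structures of Lemma 11 have complier shares at least $\rho_0$, and their effects differ by at least $\rho_0(1-\rho_0)\gamma$. The laws of their samples are within total variation $n\lambda\le1/4$. Under either structure, the confidence set contains both effects with probability at least $1-2\alpha-1/4\ge1/4$. ∎

## References

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Berend, D. and J. Paroush (1998). When is Condorcet's jury theorem valid? *Social Choice and Welfare* 15.

Bound, J., C. Brown and N. Mathiowetz (2001). Measurement error in survey data. *Handbook of Econometrics* 5.

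Calvi, R., A. Lewbel and D. Tommasi (2022). LATE with missing or mismeasured treatment. *Journal of Business & Economic Statistics* 40.

Chen, X., A. Rambachan and E. Tamer (2026). Partial identification from LLM prompts. arXiv:2606.15031.

Dawid, A. P. and A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

Dell, M. and A. Rambachan (2026). The measurement revolution? Credible measurement and inference in the age of AI. arXiv:2608.23524.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Duren, P. L. (1983). *Univalent Functions*. Springer.

Egami, N. and S. Shin (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

Eremenko, A. and P. Yuditskii (2007). Uniform approximation of sgn $x$ by polynomials and entire functions. *Journal d'Analyse Mathématique* 101.

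*Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* Preprint, arXiv:2612.48663.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics* 139.

Gaier, D. (1987). *Lectures on Complex Approximation*. Birkhäuser.

Hausman, J. A., J. Abrevaya and F. M. Scott-Morton (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* 87.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Lee, J. C. H. and P. Valiant (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

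Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*. arXiv:1702.05574.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.

Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9. arXiv:1511.04162.

Yanagi, T. (2019). Inference on local average treatment effects for misclassified treatment. *Econometric Reviews* 38.
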